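\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}

\begin{document}
\title{Centralized Accuracy in Near-Optimal Time for\\ Hierarchical State Estimation and Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large sensor networks often have to track a moving state over one-way links that lose packets without warning. Mclaughlin, Ding, Erdogmus and Su proposed a hierarchical push-sum method for this task. Its guarantees require a positive semi-definite contraction as the dynamic matrix. They deteriorate exponentially in the failure window $B$, the sub-network diameter $D^*$, and the condition number of the observation model.

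We give a deterministic algorithm for the same architecture and failure model, whose packets hold $2d$ numbers and a logarithmic header. For every jointly observable $d$-dimensional system with spectral radius at most one, each agent is within a factor $1+\epsilon$ of the optimal centralized error covariance after $O(Bn^*+d^2(BD^*+\Gamma)/\epsilon)$ rounds. Here $n^*$ is the size of the largest sub-network and $\Gamma$ is the period of communication with the server. This time involves no condition number and does not grow with the number of sub-networks. We prove that the second term is optimal up to a constant, even with unlimited packets. We also prove that the first is optimal up to a logarithm for scalar states and packets of logarithmic length.
\end{abstract}

\section{Introduction}
Vehicle fleets, power grids and underwater sensor arrays all need estimates of a state that no single device can observe. Their links are often directed and unreliable. Mclaughlin et al.~\cite{MDES} address this with a hierarchy: the $N$ agents form $M$ strongly connected sub-networks, and one agent in each occasionally talks to a parameter server. A link is only required to work once in every $B$ rounds.

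Their results on consensus, estimation and tracking rest on a hierarchical push-sum (HPS) routine. The guaranteed mixing time of HPS is of order at least $BD^*M^2(n^*)^{4B}$. Their tracking bound also contains the exponential of a condition number, and its hypotheses exclude constant-velocity and constant-acceleration targets.

In this paper we ask how long it takes until every agent is almost as accurate as a fusion center that sees all observations instantly. We answer with nearly matching upper and lower bounds.

\medskip
\noindent{\bf Contributions.}
\begin{itemize}
\item We show that HPS can need $\Omega(B4^B)$ rounds on two agents, so a better analysis cannot remove the exponential (Proposition~\ref{prop:hps}). We replace it by a routine that computes the exact average in $19Bn^*+\Gamma$ rounds, without knowing $B$, $D^*$, $N$ or any out-degree (Theorem~\ref{thm:consensus}).
\item Our main result is Theorem~\ref{thm:tracking}. For any jointly observable system, each agent outputs the centralized least-squares estimate based on data at most $5BD^*+2\Gamma$ rounds old. If the spectral radius is at most one, the centralized covariance is attained within a factor $1+\epsilon$ after $O(Bn^*+d^2(BD^*+\Gamma)/\epsilon)$ rounds. For a static state, the squared error bound improves from $O(1/\sqrt t)$ in~\cite{MDES} to $O(1/t)$, with the optimal leading constant (Theorem~\ref{thm:estimation}).
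\item We prove two lower bounds for arbitrary algorithms. The first is $\Omega(d^2(BD^*+\Gamma)/\epsilon)$, for packets of any size (Theorem~\ref{thm:delay}). The second is $\Omega(Bn^*/b)$, for $b$-bit packets, and it holds already at diameter $4$ and $\epsilon=1/100$ (Theorem~\ref{thm:startup}).
\end{itemize}

\section{Related Work}
\subsection{Hierarchical and tree-based algorithms}
Summing along a tree by requests and echoes is classical~\cite{Segall}, and trees also give short transients in stochastic optimization~\cite{YouPu}. With one-way links the tree is hard to build, because an agent cannot see who hears it; see Drucker et al.~\cite{DKO}. Kuhn and Oshman~\cite{KO} showed that counting $n$ agents to relative error $\epsilon$ with $b$-bit packets takes $\Omega(\min\{n,\epsilon^{-2}\}/b)$ rounds, even at diameter two.

\subsection{Fault-tolerant algorithms}
Running sums make push-sum tolerate undetected losses~\cite{HVD,Su,SOP}, with worst-case time bounds that are exponential in the failure window. The recent method of Liang et al.~\cite{PULM} needs no out-degrees and allows more general graph sequences than ours. It sends $O(d+N)$ numbers per packet, and its guaranteed contraction can be exponentially weak. Minimal-polynomial methods give exact averages in finite time, also under delays~\cite{Char}. Mitra et al.~\cite{Mitra} track any jointly observable system from noiseless observations in finite time, under weaker connectivity than ours. They do not aim at statistical optimality.

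\subsection{Comparison with Previous Work}
The closest work is~\cite{MDES}, and we compare with it after each of Theorems~\ref{thm:consensus}--\ref{thm:tracking}. Kar et al.~\cite{KMP} attain the centralized covariance asymptotically, for a static state and undirected random links. Stochastic push-pull has linear speedup on static digraphs after a network-dependent transient~\cite{LLY}, but can lose it on digraphs of period two~\cite{WHAY}. Li et al.~\cite{Li} find optimal error exponents at high signal-to-noise ratio in a different model, with noiseless observations and Gaussian channels. We know of no earlier matching bounds on the time to reach centralized accuracy under adversarial packet drops.

Several of our tools are borrowed. The rule ``announce at distance plus position'' is the pipelining of Lenzen and Peleg~\cite{LP}, in the directed form of Pontecorvi and Ramachandran~\cite{PR}. We run it over lossy links with a doubling variant of Awerbuch's synchronizer~\cite{Awerbuch}. Lemma~\ref{lem:growth} is a Gramian version of a Tur\'an-type inequality. Its proof follows the method of Hal\'asz, K\'os and Denisov~\cite{Kos,Erdelyi} and uses a polynomial from~\cite{LSV}. Theorem~\ref{thm:startup} takes the idea of a two-party bottleneck from~\cite{KO}, and Lemma~\ref{lem:bilinear} is a second-moment relative of the Gap-Hamming inequalities in~\cite{CR,Vidick}. Unlike the counting bound, Theorem~\ref{thm:startup} concerns i.i.d.\ data, a known network size and a constant $\epsilon$.

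\section{Problem Formulation}
\subsection{System Model}
There are $M$ disjoint directed sub-networks $(\calV_i,\calE_i)$, with $N$ agents in total. Let $n^*$ be the largest of their sizes, and let $D^*\ge1$ be the largest of their diameters (or $1$ if all are singletons). Sub-network $i$ has a designated agent $o_i$, which we also call its root.

In round $t\ge1$, each agent broadcasts one packet computed from its state after round $t-1$. It then receives packets and takes an observation. If $\Gamma$ divides $t$, each root next sends one packet to the parameter server (PS) and receives one reply. As in~\cite{MDES}, this exchange is reliable. Finally, each agent $j$ outputs an estimate $w_j[t]$.

Agents have distinct identifiers of $O(\log N)$ bits and know the identifiers of their in-neighbors in $\calE_i$. The running sums of~\cite{MDES} also require receivers to tell their in-neighbors apart, but we additionally forward identifiers.

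\subsection{Threat Model}
In round $t$ only a subset $\calE_i[t]\subseteq\calE_i$ of the links is present, and a present link may drop its packet. A link that delivers is \emph{operational}. Senders are not told of losses, and receivers cannot tell an absent link from a loss. As in~\cite{MDES}, an agent may know its out-degree in $\calE_i[t]$. Our algorithms do not use this information, and our lower bounds allow it.

\begin{assumption}\label{ass:net}
Each $(\calV_i,\calE_i)$ is strongly connected, and each of its links is operational at least once in any $B$ consecutive rounds.
\end{assumption}

The failure pattern is arbitrary. It is fixed independently of the noise, except in Remark~\ref{rem:extensions}.

\subsection{State Dynamics and Local Observation Models}
For $t\ge0$, the state and the observation of agent $j$ are
\[
w^*[t]=A^t\theta,\qquad y_j[t]=H_jw^*[t]+\xi_j[t],
\]
where $\theta\in\R^d$ is unknown. Everyone knows $A$, and agent $j$ knows $H_j$. Let $\rho(A)$ be the spectral radius of $A$, and let $\nu\le d$ be the degree of its minimal polynomial. Put
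\[
K=\sum_jH_j^\top H_j,\qquad G[t]=\sum_{r=0}^t(A^r)^\top KA^r .
\]
The extreme eigenvalues of $K$ are $\lambda_{\min}$ and $\lambda_{\max}$.

\begin{assumption}\label{ass:obs}
The system is jointly observable, i.e., $G[\nu-1]\succ0$.
\end{assumption}

A random vector $e$ is \emph{$Q$-sub-Gaussian} if $\E\exp(u^\top e)\le\exp(u^\top Qu/2)$ for all $u$. In that case $\E e=0$ and $\E ee^\top\preceq Q$. Moreover, by~\cite[Theorem 2.1]{HKZ}, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\|e\|\le\sqrt{\tr Q}+\sqrt{2\|Q\|\ln(1/\delta)} .
\end{equation}

\begin{assumption}\label{ass:noise}
The vectors $\zeta[t]=\sum_jH_j^\top\xi_j[t]$ are independent across $t$ and are $\sigma^2K$-sub-Gaussian.
\end{assumption}

Independent $\mathcal N(0,\sigma^2I)$ noises satisfy Assumption~\ref{ass:noise}. Both assumptions are weaker than those of~\cite{MDES}, where $K\succ0$ and the noises are independent and centered with $\|H_j^\top\xi_j[t]\|\le B_0$. In that setting Hoeffding's lemma gives Assumption~\ref{ass:noise} with
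\begin{equation}\label{eq:sigma}
\sigma^2=NB_0^2/\lambda_{\min}.
\end{equation}
We need no compact constraint set.

\paragraph{The centralized benchmark.}
For $t\ge\nu-1$, let
\[
s_j[t]=\sum_{r=0}^t(A^r)^\top H_j^\top y_j[r],\qquad
\hat\theta[t]=G[t]^{-1}\sum_js_j[t],\qquad
P[t]=A^tG[t]^{-1}(A^t)^\top .
\]
The least-squares estimate of $w^*[t]$ from all observations is $A^t\hat\theta[t]$. Under $\mathcal N(0,\sigma^2I)$ noise its error covariance is $\sigma^2P[t]$, which is the Cram\'er--Rao bound.

\begin{definition}
An algorithm is \emph{$\epsilon$-efficient at round $t$} if, under independent standard Gaussian noise, for every $\theta$ and every agent $j$,
\[
\E\,(w_j[t]-w^*[t])(w_j[t]-w^*[t])^\top\preceq(1+\epsilon)P[t].
\]
\end{definition}

\section{Exact Hierarchical Consensus under Packet-dropping Failures}
We first explain why a new routine is needed.

\begin{proposition}\label{prop:hps}
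Let $B\ge2$ and $M=1$. Take two agents with initial values $1$ and $-1$, joined by two opposite links that deliver exactly at the multiples of $B$. Then HPS \cite[Algorithm 1]{MDES} has consensus error at least $1/2$ in every round $t\le B4^B/8$.
\end{proposition}

Our routine has three parts. Part A finds a shortest-path tree directed towards each root, in ideal loss-free \emph{steps}. Part B simulates those steps over lossy links. Part C computes sums along the trees. Parts B and C run concurrently and share each packet.

\begin{algo}[Hierarchical Exact Summation]\label{alg:sum}
\leavevmode

\smallskip\noindent\emph{Part A (routing).}
Agent $j$ keeps a table with at most one entry $(\kappa,s,p)$ for each identifier $s$. The entry records a walk of length $\kappa$ from $s$ to $j$ whose first hop goes to $p$. Initially the only entry is $(0,j,\bot)$. Entries are sorted lexicographically by $(\kappa,s)$, with positions $1,2,\dots$. In step $r\ge1$:
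\begin{enumerate}[(i)]
\item If some entry has $\kappa+\text{position}=r$, agent $j$ announces it.
\item When the root announces $(\kappa,s,p)$ with $\kappa\ge1$, it also issues the notice ``the parent of $s$ is $p$''. The first time it has nothing to announce in two successive steps, it issues the notice \textsc{End} in the second of them. Every other agent relays each notice once, in the step after first hearing it.
\item Agent $j$ processes the received announcements in order of sender. From $(\kappa,s,p)$ it forms $(\kappa+1,s,p')$, where $p'=j$ if $\kappa=0$ and $p'=p$ otherwise. This becomes its entry for $s$ unless it already has one of length at most $\kappa+1$.
\end{enumerate}
An agent is \emph{ready} once it has issued or heard \textsc{End}. Write $x_j(r)$ for the possibly empty \emph{item} that $j$ broadcasts in step $r$.

\smallskip\noindent\emph{Part B (simulation).}
Agent $j$ has a level $\ell_j$, initially $0$, and a pointer $r_j$, initially $1$. In each round it broadcasts $(j,\ell_j,r_j,x_j(r_j))$ and stores the items it receives. Then:
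\begin{enumerate}[(i)]
\item It sets $\ell_j$ to the least integer $\ell$ that is at least its old level and all received levels, and such that each incoming link has been silent for fewer than $2^\ell$ consecutive rounds.
\item If $\ell_j$ increased, it resets $r_j$ to $1$.
\item Otherwise it increments $r_j$ if two conditions hold. It must have broadcast the current item in at least $2^{\ell_j}$ rounds since the pointer was last set. It must also hold items $1,\dots,r_j$ of all its in-neighbors; these determine $x_j(r_j+1)$.
\end{enumerate}
A reset only restarts transmission. Stored items and readiness are kept.

\smallskip\noindent\emph{Part C (summation).}
Request $q=1,2,\dots$ asks each agent $j$ for a locally computable vector $v_j(q)$. Everyone holds request $1$ at time $t_1=0$. Each agent keeps the latest request it has heard and broadcasts it in every round.
\begin{enumerate}[(i)]
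\item A ready agent $j$ holding request $q$ waits for an echo $(q,S_k)$ from each child $k$. It then sets $S_j=v_j(q)+\sum_kS_k$ and broadcasts the echo $(q,S_j)$ until it hears a later request. A root sends its echo to the PS.
\item In the round $t_{q+1}$ in which the PS first has all $M$ echoes for request $q$, it adds them and replies with request $q+1$. That request carries $t_{q+1}$ and a result computed from the sum.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:consensus}
Suppose that Assumption~\ref{ass:net} holds and that agent $j$ has the initial value $w_j$. Run Algorithm~\ref{alg:sum} with $v_j(q)=(w_j,1)$, the result being the quotient of the two sums. Then every agent knows $\frac1N\sum_jw_j$ exactly by round $19Bn^*+\Gamma$.
\end{theorem}

\begin{remark}
Theorem 1 of~\cite{MDES} takes $\Gamma=BD^*$. Its bound gains a constant factor every $\Theta(\Gamma M^2(d_{\max}+1)^{4BD^*})$ rounds, where $d_{\max}$ is the largest out-degree. Since $n^*\le(d_{\max}+1)^{D^*}$, that period is $\Omega(BD^*M^2(n^*)^{4B})$. With the same $\Gamma$, Theorem~\ref{thm:consensus} gives zero error within $20Bn^*$ rounds.
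\end{remark}

\section{State Estimation}
We now let $A=I$, so that $G[t]=(t+1)K$. We state the algorithm for general $A$, because the next section uses it unchanged.

\begin{algo}[Estimation and Tracking]\label{alg:track}
Run Algorithm~\ref{alg:sum} as follows.
\begin{enumerate}[(I)]
\item For $q\le d$, let $v_j(q)$ be column $q$ of $H_j^\top H_j$. The PS thereby learns $K$.
\item For $q>d$, let $v_j(q)=s_j[t_q]$. The PS attaches $\hat\theta[t_q]$ to request $q+1$.
\item Agent $j$ outputs $w_j[t]=A^t\hat\theta$, where $\hat\theta$ is the latest estimate it has received, or $0$ if it has none.
\end{enumerate}
\end{algo}

A packet contains $2d$ real numbers and $O(\log(Nt))$ further bits, against $d+1$ numbers in~\cite{MDES}. Routing stores $O(n^*)$ nonempty items per incoming link. For the rest of the paper let
\[
\Delta=5BD^*+2\Gamma,\qquad T_1=16Bn^*+d\Delta .
\]
By Lemma~\ref{lem:echo}, after start-up an agent keeps at most $\Delta$ values of $s_j$, namely those since it last heard a new request.

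\begin{theorem}\label{thm:estimation}
Suppose that Assumptions~\ref{ass:net}--\ref{ass:noise} hold, $A=I$ and $t\ge T_1$. For every agent $j$,
\[
\E\|w_j[t]-\theta\|^2\le\frac{\sigma^2\tr K^{-1}}{t-\Delta},
\]
and with probability at least $1-\delta$,
\[
\|w_j[t]-\theta\|^2\le\frac{\sigma^2}{t-\Delta}\Big(\sqrt{\tr K^{-1}}+\sqrt{2\ln(1/\delta)/\lambda_{\min}}\Big)^2 .
\]
\end{theorem}

\begin{remark}
The centralized Gaussian risk is $\sigma^2\tr K^{-1}/(t+1)$, so the network only shifts time by $\Delta+1$. Theorem 2 of~\cite{MDES} bounds the squared error by $O(1/\sqrt t)$, with a constant exponential in $BD^*$.
\end{remark}

\section{State Tracking}
When the state moves, the newest observations can be the most informative, and a delay might be costly. The next theorem bounds this cost uniformly over all systems with $\rho(A)\le1$. These include non-normal matrices and matrices with unbounded powers.

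\begin{theorem}\label{thm:tracking}
Suppose that Assumptions~\ref{ass:net}--\ref{ass:noise} hold. Run Algorithm~\ref{alg:track}, fix an agent $j$, and let $e[t]=w_j[t]-w^*[t]$.
\begin{enumerate}[(a)]
\item For any $A$ and any $t\ge T_1$, we have $w_j[t]=A^t\hat\theta[\tau]$ for some $\tau\in[t-\Delta,t]$ that does not depend on the observations.
\item Let $\rho(A)\le1$ and $0<\epsilon\le1$. For every
\begin{equation}\label{eq:time}
t\ \ge\ 16Bn^*+\Big(d+\frac{4\nu^2}{\epsilon}\Big)(5BD^*+2\Gamma),
\end{equation}
the error $e[t]$ is $(1+\epsilon)\sigma^2P[t]$-sub-Gaussian. In particular, the algorithm is $\epsilon$-efficient at round $t$, and with probability at least $1-\delta$,
\[
\|e[t]\|\le\sigma\sqrt{1+\epsilon}\,\Big(\sqrt{\tr P[t]}+\sqrt{2\|P[t]\|\ln(1/\delta)}\Big).
\]
Furthermore, $P[t]\preceq\frac{4\nu^3}{t}G[\nu-1]^{-1}$ whenever $t\ge4\nu^3$.
\item Let $\|A\|\le1$ and $K\succ0$. For every $t\ge T_1$, with probability at least $1-\delta$,
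\[
\|e[t]\|\le\sigma\,\frac{\sqrt d+\sqrt{2\ln(1/\delta)}}{\sqrt{\lambda_{\min}(t-\Delta)}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Under the hypotheses of \cite[Theorem 3]{MDES}, part (c) and \eqref{eq:sigma} give
\begin{equation}\label{eq:ours}
\|e[t]\|\le\frac{\sqrt N B_0}{\lambda_{\min}}\cdot\frac{\sqrt d+\sqrt{2\ln(1/\delta)}}{\sqrt{t-7BD^*}}
\qquad\text{for } t\ge16Bn^*+7dBD^* .
\end{equation}
The bound stated there has the leading term
\[
\frac{2B_0\exp(\lambda_{\max}/\lambda_{\min})}{\lambda_{\max}}\sqrt{\frac d{2t}\log(d/\delta)},
\]
plus $O(\log t/t)$ terms whose constants are exponential in $BD^*$. That leading term lacks a factor $\sqrt N$: Appendix~\ref{app:sqrtN} gives a scalar example in which no estimator satisfies it, and in which \eqref{eq:ours} has the optimal order. Once this factor is restored, \eqref{eq:ours} replaces $\exp(\lambda_{\max}/\lambda_{\min})$ by $\lambda_{\max}/\lambda_{\min}$ and $d\log(d/\delta)$ by $d+\log(1/\delta)$. It also removes the exponential network terms.
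\end{remark}

\begin{remark}\label{rem:extensions}
The identity in part (a) holds for every failure pattern. If the pattern may depend on the noise, a union bound over $\tau$ preserves the high-probability bounds, with $\ln((\Delta+1)/\delta)$ in place of $\ln(1/\delta)$. Without noise, part (a) gives exact tracking from round $T_1$ on, for any $A$.
\end{remark}

\section{Lower Bounds}
Both results apply to arbitrary, possibly randomized, algorithms. The first shows that the worst-case dependence of \eqref{eq:time} on $d$, $\epsilon$, $BD^*$ and $\Gamma$ is optimal.

\begin{theorem}\label{thm:delay}
For all positive integers $d,B,D,\Gamma$ there is an instance satisfying Assumptions~\ref{ass:net}--\ref{ass:noise}, with $M=2$, $D^*=D$, $n^*=D+1$ and $\rho(A)=1$, that has the following property. For every $\epsilon\in(0,1]$ there is a round
\[
t\ \ge\ d^2\max\{BD,\Gamma\}/\epsilon-1
\]
at which no algorithm is $\epsilon$-efficient, even if packets are unlimited and the instance is known.
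\end{theorem}

The same proof shows that the hypothesis $\rho(A)\le1$ cannot be dropped from Theorem~\ref{thm:tracking}(b).

The second result concerns the term $Bn^*$. With finitely many bits, the risk cannot be bounded uniformly over $\theta\in\R$. To avoid this trivial obstruction we average over a prior.

\begin{theorem}\label{thm:startup}
Let $B\ge2$ and $n\ge100$. There is a family of instances satisfying Assumption~\ref{ass:net}, with $M=d=1$, $A=1$, $N=3n+3$, $K=3n$, diameter $4$ and standard Gaussian noise, that has the following property. Let $t\le Bn/(12b)$. Consider any algorithm that knows the family and whose packets up to round $t$ take at most $2^b$ values. Then on some member of the family, with $\theta\sim\mathcal N(0,1)$, the root $o$ has
\[
\E(w_o[t]-\theta)^2>1.01\,P[t].
\]
\end{theorem}

\begin{remark}\label{rem:bits}
On this family, a rounded version of Algorithm~\ref{alg:track} has $O(\log(Nt))$-bit packets and risk at most $1.01P[t]$ after $O(Bn+\Gamma)$ rounds (Appendix~\ref{app:round}). For such packets, Theorem~\ref{thm:startup} gives the lower bound $\Omega(Bn/\log(Bn))$. Thus small diameter alone does not ensure fast convergence. The sizes of the sub-networks matter too, and the hierarchy lowers the start-up time from about $BN$ to $Bn^*$.
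\end{remark}

\section{Conclusion}
In a hierarchy with adversarial packet drops, centralized accuracy is reached in $O(Bn^*+d^2(BD^*+\Gamma)/\epsilon)$ rounds, and each term has a nearly matching lower bound. Compared with push-sum, the algorithm forwards identifiers and uses more memory. It also relies on the persistent link sets of Assumption~\ref{ass:net}.

Some questions remain. Theorem~\ref{thm:startup} leaves a logarithmic gap and treats scalar states. It lets agents know their out-degrees in $\calE_i[t]$, and we do not know whether knowing the out-degrees in $\calE_i$ shortens the start-up. Anonymous agents and graph sequences without persistent links are not covered by our upper bounds.

\begin{thebibliography}{99}\small
\bibitem{Awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32, 1985.
\bibitem{CR} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 2012.
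\bibitem{Char} T.~Charalambous, Y.~Yuan, T.~Yang, W.~Pan, C.~N. Hadjicostis and M.~Johansson. Distributed finite-time average consensus in digraphs in the presence of time delays. \emph{IEEE Trans. Control Netw. Syst.} 2, 2015.
\bibitem{DKO} A.~Drucker, F.~Kuhn and R.~Oshman. The communication complexity of distributed task allocation. \emph{PODC}, 2012.
\bibitem{Erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315.
\bibitem{HVD} C.~N. Hadjicostis, N.~H. Vaidya and A.~D. Dom\'inguez-Garc\'ia. Robust distributed average consensus via exchange of running sums. \emph{IEEE Trans. Autom. Control} 61, 2016.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem{KMP} S.~Kar, J.~M.~F. Moura and H.~V. Poor. Distributed linear parameter estimation: asymptotically efficient adaptive strategies. \emph{SIAM J. Control Optim.} 51, 2013.
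\bibitem{Kos} G.~K\'os. Two Tur\'an type inequalities. \emph{Acta Math. Hungar.} 119, 2008.
\bibitem{KO} F.~Kuhn and R.~Oshman. The complexity of data aggregation in directed networks. \emph{DISC}, 2011.
\bibitem{LSV} M.~Lachance, E.~B. Saff and R.~S. Varga. Inequalities for polynomials with a prescribed zero. \emph{Math. Z.} 168, 1979.
\bibitem{LP} C.~Lenzen and D.~Peleg. Efficient distributed source detection with limited bandwidth. \emph{PODC}, 2013.
\bibitem{Li} Z.~Li, M.~Sun, X.~Yu, M.~Lei and S.~Cai. Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR. arXiv:2612.14530.
\bibitem{LLY} L.~Liang, G.~Luo and K.~Yuan. On the linear speedup of the Push-Pull method for decentralized optimization over digraphs. arXiv:2506.18075.
\bibitem{PULM} L.~Liang, Y.~Song and K.~Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.
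\bibitem{MDES} C.~Mclaughlin, M.~Ding, D.~Erdogmus and L.~Su. Fast and robust state estimation and tracking via hierarchical learning. arXiv:2306.17267, version dated September 2024.
\bibitem{PR} M.~Pontecorvi and V.~Ramachandran. Distributed algorithms for directed betweenness centrality and all pairs shortest paths. arXiv preprint, 2018.
\bibitem{Segall} A.~Segall. Distributed network protocols. \emph{IEEE Trans. Inf. Theory} 29, 1983.
\bibitem{SOP} A.~Spiridonoff, A.~Olshevsky and I.~C. Paschalidis. Robust asynchronous stochastic gradient-push. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Su} L.~Su. On the convergence rate of average consensus and distributed optimization over unreliable networks. \emph{Asilomar Conference}, 2018.
\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem{Vidick} T.~Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. \emph{Chicago J. Theor. Comput. Sci.}, 2012.
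\bibitem{WHAY} F.~Wang, Y.~He, S.~Alghunaim and K.~Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422.
\bibitem{YouPu} R.~You and S.~Pu. B-ary tree Push-Pull method is provably efficient for distributed learning on heterogeneous data. arXiv:2404.05454.
\end{thebibliography}

\appendix
\section{Hierarchical Consensus}
\subsection{Proof of Proposition~\ref{prop:hps}}
For $M=1$ the server step of HPS changes nothing. With out-degree one, a round of HPS is as follows. An agent adds $z/2$ to its running sum and broadcasts that sum. It sets $z^+$ to $z/2$ plus the newly received increment of the other running sum. It then adds $z^+/2$ to its own running sum and keeps $z=z^+/2$. The mass $m$, initially $1$, is updated in the same way, and the output is $z/m$.

Let $z$ be the value of the first agent, and let $v$ be the undelivered part of its running sum. By symmetry the second agent has $-z$ and $-v$. Initially $(z,v)=(1,0)$. A silent round maps $(z,v)$ to $(z/4,\,v+3z/4)$, and a delivery round maps it to $(-v/2,-v/2)$.

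Put $u=z+v$. Silent rounds preserve $u$ and $z/m$. After a delivery, $z=u/2$ and $m=1/2$. Hence the output always equals $u$. Just before each delivery, $0\le z/u\le4^{1-B}$, and the delivery replaces $u$ by $-(u-z)$. Therefore, in round $t$,
\[
|u|\ge(1-4^{1-B})^{\lfloor t/B\rfloor}\ge1-4^{1-B}t/B .
\]
The true average is $0$, and the claim follows. \qed

\subsection{Auxiliary Lemmas}
In the first two lemmas, fix a sub-network with $n$ agents, diameter $D\le n-1$ and root $o$.

\begin{lemma}\label{lem:route}
In the loss-free execution of Part A, all agents are ready after $3n$ steps. The notices define a spanning tree directed towards $o$, of depth at most $D$, and a ready agent knows its children.
\end{lemma}
\begin{proof}
Let $L_j$ be the sorted list of all pairs $(\dist(s,j),s)$, let $\pos_j(s)$ be the position of $s$ in it, and let $T_j(s)=\dist(s,j)+\pos_j(s)$. Consecutive distances in $L_j$ differ by at most one. So, along $L_j$, the value $T_j$ starts at $1$, increases by $1$ or $2$ each time, and ends at most at $n+D$.

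Let $k$ immediately precede $j$ on a shortest path from $s\ne j$. Since $\dist(s',j)\le\dist(s',k)+1$, every $s'$ that comes before $s$ in $L_k$ also comes before $s$ in $L_j$. Hence
\begin{equation}\label{eq:T}
T_k(s)\le T_j(s)-1 .
\end{equation}

We claim that in step $r$, agent $j$ announces the pair of $L_j$ with $T_j(s)=r$ if there is one, and nothing otherwise. Assume this for all earlier steps. By \eqref{eq:T}, at the start of step $r$ the table of $j$ contains all pairs of $L_j$ with $T_j(s)\le r$. They form a prefix of $L_j$, say of length $h$. Every entry records a walk, so its length is at least the true distance. Thus any other entry is lexicographically at least pair number $h+1$ of $L_j$. It follows that the prefix occupies positions $1,\dots,h$. It also follows that every other entry has length plus position at least the $T_j$-value of pair $h+1$, which exceeds $r$. This proves the claim.

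So the root announces each $s$ once, with a shortest walk. The parent $p$ of $s$ satisfies $(s,p)\in\calE_i$ and $\dist(p,o)=\dist(s,o)-1$, which gives the tree. Two successive steps without an announcement occur at the root only after its last one. Hence \textsc{End} is the last notice and is issued by step $n+D+2$.

A notice issued in step $r$ is first heard at distance $k\ge1$ from the root in step $r+k-1$. Notices therefore arrive in order, at most one new notice per step. All agents are ready by step $\max\{n+D+2,\,n+2D+1\}\le3n$.
\end{proof}

\begin{lemma}\label{lem:sync}
Under Assumption~\ref{ass:net}, Part B makes all agents ready by round $16Bn$.
\end{lemma}
\begin{proof}
An agent computes an item only from a complete set of earlier items. By induction, all items agree with the loss-free execution. By Lemma~\ref{lem:route}, an agent is ready once its pointer has reached $3n+1$.

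The maximum level in the sub-network never decreases. It is at most $\lceil\log_2B\rceil$, because no link is silent for $B$ rounds. Suppose it equals $\ell$ at the ends of all rounds $a,\dots,a+4nF$, where $F=2^\ell$. We show that all agents are ready by round $a+4nF$.

Up to that round, every link delivers in any $F$ consecutive rounds, since otherwise its receiver would exceed level $\ell$. Hence all agents have level $\ell$ by round $a'=a+DF$, and no later reset occurs in the interval. An agent's pointer equals $1$ when it enters level $\ell$. Each item it then moves past has been broadcast in $F$ consecutive rounds, and so has reached all its out-neighbors.

We claim that all pointers are at least $r+1$ after round $a'+rF$, for $0\le r\le3n$. This is clear for $r=0$. Suppose that all pointers are at least $r$ after round $a'+(r-1)F$. Then $F$ rounds later, each agent has either moved past item $r$ or broadcast it $F$ times in a row. In both cases its items $1,\dots,r$ have been delivered. So every pointer still equal to $r$ is incremented, which proves the claim. Finally, $a'+3nF\le a+4nF$.

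Thus, before all agents are ready, the maximum level stays at $\ell$ for at most $4n2^\ell$ rounds. Summing over $0\le\ell\le\lceil\log_2B\rceil$ gives at most $16Bn$.
\end{proof}

\begin{lemma}\label{lem:echo}
Let $C=2BD^*+\Gamma$. The sum obtained by the PS for request $q$ is $\sum_jv_j(q)$. Every agent holds request $q$, or a later one, by round $t_q+BD^*$. Moreover,
\[
t_2\le16Bn^*+C,\qquad t_{q+1}\le t_q+C\quad(q\ge2).
\]
\end{lemma}
\begin{proof}
By induction on height, the echo of $j$ is the sum of $v_k(q)$ over its subtree. A request advances at least one hop in every $B$ rounds. This proves the first two statements.

Suppose that by round $a$ all agents are ready and hold request $q$. As long as request $q+1$ has not been issued, induction shows that an agent of height $h$ has its echo by round $a+hB$. So $t_{q+1}\le a+BD^*+\Gamma$. For $q=1$, Lemma~\ref{lem:sync} allows $a=16Bn^*$. For $q\ge2$ all agents are ready, since they have answered request $1$, and we may take $a=t_q+BD^*$. If request $q+1$ is issued before these values of $a$, the bounds hold trivially.
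\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}
Every request after the first carries the exact average. By Lemma~\ref{lem:echo}, all agents hold such a request by round $16Bn^*+3BD^*+\Gamma$. Now use $D^*\le n^*$. \qed

\section{Estimation and Tracking Analysis}
\subsection{Growth of the Gramian}
We use the following result of Lachance, Saff and Varga~\cite{LSV}; see also \cite[Section 1]{Erdelyi}. For every $m\ge1$ there is a polynomial $h$ of degree at most $m$ with
\[
h(0)=1,\qquad h(1)=0,\qquad \max_{|z|\le1}|h(z)|=\Big(\sec\frac{\pi}{2(m+1)}\Big)^{m+1}.
\]
The Taylor coefficients of $\ln\sec x$ are nonnegative, so $\ln\sec x\le(4x/\pi)^2\ln\sqrt2$ on $[0,\pi/4]$. Hence the maximum above is at most $4^{1/(m+1)}$.

\begin{lemma}\label{lem:growth}
If $\rho(A)\le1$ and $t\ge\tau\ge\nu-1$, then
\[
G[t]\preceq16^{\,\nu^2(t-\tau)/(\tau+1)}\,G[\tau].
\]
\end{lemma}
\begin{proof}
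It suffices to show that $G[r]\preceq16^{\nu^2/r}G[r-1]$ for $r\ge\nu$. Take $h$ as above with $m=\lfloor r/\nu\rfloor$. Let $\mu_1,\dots,\mu_\nu$ be the roots of the minimal polynomial of $A$, with multiplicity, and put
\[
Q(z)=\prod_{k=1}^\nu h(\mu_kz)=\sum_{l=0}^{\nu m}c_lz^l,\qquad c_0=1 .
\]
Since $|\mu_k|\le1$ and $m+1>r/\nu$, Parseval's identity gives
\[
1+\sum_{l\ge1}|c_l|^2\le\max_{|z|=1}|Q(z)|^2\le16^{\nu/(m+1)}\le16^{\nu^2/r}.
\]
The polynomial $z^mh(\mu_k/z)$ vanishes at $z=\mu_k$; when $\mu_k=0$ it is just $z^m$. So the minimal polynomial divides $z^{\nu m}Q(1/z)$. As $\nu m\le r$, we obtain
\[
A^r=-\sum_{l=1}^{\nu m}c_lA^{r-l}.
\]
By the Cauchy--Schwarz inequality, for every $x\in\R^d$,
\[
\|K^{1/2}A^rx\|^2\le\Big(\sum_{l\ge1}|c_l|^2\Big)\sum_{l=1}^{\nu m}\|K^{1/2}A^{r-l}x\|^2\le\big(16^{\nu^2/r}-1\big)\,x^\top G[r-1]x .
\]
Adding $x^\top G[r-1]x$ to both sides finishes the proof.
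\end{proof}

\subsection{Proofs of Theorems~\ref{thm:estimation} and~\ref{thm:tracking}}
\noindent{\bf Theorem~\ref{thm:tracking}(a).}
For $q>d$ we have $t_q\ge d$, so $G[t_q]$ is invertible. By Lemma~\ref{lem:echo}, every agent holds request $d+2$, or a later one, by round
\[
16Bn^*+(d+1)C+BD^*\le16Bn^*+d(2C+BD^*)=T_1 .
\]
Suppose that after round $t\ge T_1$ agent $j$ holds request $q+1$, so that $q>d$. Its output is $A^t\hat\theta[\tau]$ with $\tau=t_q$. It has not yet heard request $q+2$, and therefore
\[
t<t_{q+2}+BD^*\le\tau+2C+BD^*=\tau+\Delta .
\]
No timing decision in the algorithm depends on an observation.

\medskip\noindent{\bf The error.}
By part (a), $e[t]=A^tG[\tau]^{-1}\sum_{r=0}^\tau(A^r)^\top\zeta[r]$. Given $u$, put $v=G[\tau]^{-1}(A^t)^\top u$. Assumption~\ref{ass:noise} gives
\[
\E\exp(u^\top e[t])=\prod_{r=0}^\tau\E\exp\big((A^rv)^\top\zeta[r]\big)\le\exp\big(\sigma^2v^\top G[\tau]v/2\big).
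\]
In other words,
\begin{equation}\label{eq:proxy}
e[t]\ \text{ is }\ \sigma^2A^tG[\tau]^{-1}(A^t)^\top\text{-sub-Gaussian.}
\end{equation}
For $A=I$ this matrix is $\sigma^2K^{-1}/(\tau+1)$. Together with \eqref{eq:tail}, this proves Theorem~\ref{thm:estimation}.

We also use the following equivalence, for $W,G\succ0$:
\begin{equation}\label{eq:flip}
X^\top WX\preceq cG\iff XG^{-1}X^\top\preceq cW^{-1}.
\end{equation}
Both sides say that $\|W^{1/2}XG^{-1/2}\|^2\le c$.

\medskip\noindent{\bf Theorem~\ref{thm:tracking}(b).}
By \eqref{eq:time}, $\tau\ge t-\Delta\ge4\nu^2\Delta/\epsilon$. Lemma~\ref{lem:growth} gives
\[
G[t]\preceq16^{\epsilon/4}G[\tau]=2^\epsilon G[\tau]\preceq(1+\epsilon)G[\tau].
\]
So $G[\tau]^{-1}\preceq(1+\epsilon)G[t]^{-1}$, and the claims about $e[t]$ follow from \eqref{eq:proxy} and \eqref{eq:tail}. For $t\ge4\nu^3$, Lemma~\ref{lem:growth} also gives
\[
(A^t)^\top G[\nu-1]A^t=G[t+\nu-1]-G[t-1]\preceq\big(2^{4\nu^3/t}-1\big)G[t-1]\preceq\frac{4\nu^3}{t}G[t].
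\]
The bound on $P[t]$ now follows from \eqref{eq:flip}.

\medskip\noindent{\bf Theorem~\ref{thm:tracking}(c).}
Here $\|A^tx\|\le\|A^rx\|$ for $r\le t$, so $G[\tau]\succeq\lambda_{\min}(\tau+1)(A^t)^\top A^t$. By \eqref{eq:flip}, the matrix in \eqref{eq:proxy} is at most $\sigma^2I/(\lambda_{\min}(t-\Delta))$. Apply \eqref{eq:tail}. \qed

\subsection{The Factor $\sqrt N$ in Remark~\ref{rem:compare}}\label{app:sqrtN}
Let $d=1$, $A=H_j=1$ and $\theta\in[-1,1]$. Let the noises be i.i.d.\ with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Then $B_0=1$ and $\lambda_{\min}=\lambda_{\max}=N$. For $\delta=1/10$ and $t\to\infty$, the bound stated in \cite[Theorem 3]{MDES} is $(c+o(1))/(N\sqrt t)$, with $c$ absolute.

We have $\int((\sqrt f)')^2=\pi^2/4$, and hence $\int(\sqrt{f(x-\eta)}-\sqrt{f(x)})^2dx\le\pi^2\eta^2/4$. Take $\eta=1/(\pi\sqrt{N(t+1)})$. The squared Hellinger distance is subadditive over independent samples. So the laws of all observations under $\theta=0$ and $\theta=\eta$ have squared Hellinger distance at most $1/4$, and total variation distance at most $1/2$. At one of these two values of $\theta$, any estimator errs by at least $\eta/2$ with probability at least $1/4$. For large $N$ this contradicts the stated bound, while \eqref{eq:ours} is of order $\eta$.

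\section{Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:delay}}
\noindent{\bf The instance.}
Take two directed cycles with $D+1$ agents each. All links deliver exactly at the multiples of $B$. Let $A$ be the $d\times d$ upper Jordan block with eigenvalue $1$. One non-root agent $j_0$ of the first cycle has $H_{j_0}=(1,0,\dots,0)$, and all other $H_j$ are zero. Then $H_{j_0}A^r\theta=\sum_{k<d}\binom rk\theta_{k+1}$ ranges over all polynomials $p(r)$ of degree less than $d$, and $\theta^\top G[t]\theta=\sum_{r=0}^tp(r)^2$.

If $B$ divides $t+1$, the agent at distance $D$ from $j_0$ is influenced by $y_{j_0}[r]$ only for $r\le t-BD$. If $\Gamma$ divides $t+1$, the second cycle is influenced by $y_{j_0}[r]$ only for $r\le t-\Gamma$. Put $L=\max\{BD,\Gamma\}$ and $X=d^2L/\epsilon$. The interval $[X-1,X-1+L)$ contains $L$ integers. So it contains a round $t$ at which some output depends on at most the first $m=t-L+1<X$ observations of $j_0$. Note that $t\ge d-1$, so $G[t]\succ0$.

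\medskip\noindent{\bf A necessary condition.}
Set $G[m-1]=0$ if $m\le0$. Under the prior $\theta\sim\mathcal N(0,s^2I)$, the mean squared error matrix of that output is at least the posterior covariance $A^t(G[m-1]+s^{-2}I)^{-1}(A^t)^\top$. Suppose the algorithm is $\epsilon$-efficient at round $t$. Cancelling $A^t$, inverting, and letting $s\to\infty$ gives
\begin{equation}\label{eq:nec}
G[t]\preceq(1+\epsilon)G[m-1].
\end{equation}
If $m<d$, then $G[m-1]$ is singular and \eqref{eq:nec} fails. So assume $m\ge d$.

\medskip\noindent{\bf An extremal polynomial.}
Let $\phi_0,\dots,\phi_{d-1}$ be the orthonormal polynomials for the counting measure on $\{0,\dots,m-1\}$, with positive leading coefficients. Their zeros are real and lie in $[0,m-1]$, so they are positive and nondecreasing on $[m,\infty)$. Put $\Lambda=\sum_k\phi_k(m)^2$ and $p=\sum_k\phi_k(m)\phi_k$. Then $\sum_{r=0}^{m-1}p(r)^2=\Lambda$, and $p(r)\ge\Lambda$ at each of the $L$ points $r=m,\dots,t$. Hence \eqref{eq:nec} forces $L\Lambda\le\epsilon$.

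In the basis $(\phi_k)$, adding the point $m$ changes the Gram matrix from $I$ by a rank-one term of trace $\Lambda$. So $1+\Lambda=\det G[m]/\det G[m-1]$. The monic orthogonal polynomial of degree $k$ on $\{0,\dots,m-1\}$ has squared norm \cite[Section 2.8]{Szego}
\[
\frac{(k!)^4}{(2k)!\,(2k+1)!}\prod_{i=-k}^k(m+i).
\]
Up to a factor independent of $m$, $\det G[m-1]$ is the product of these squared norms over $k<d$. Therefore
\[
1+\Lambda=\prod_{k=0}^{d-1}\frac{m+1+k}{m-k}\ge1+\sum_{k=0}^{d-1}\frac{2k+1}m=1+\frac{d^2}m .
\]
Thus $L\Lambda\ge d^2L/m>\epsilon$, a contradiction. \qed

\medskip
On the same network, take instead a scalar $A$ with $|A|>1$. Then $G[t]\ge A^{2L}G[t-L]$. So \eqref{eq:nec} fails at infinitely many rounds whenever $1+\epsilon<A^{2L}$.

\subsection{A Bilinear Inequality}
Entropies are in nats. For a random $x\in\{\pm1\}^n$, write $\eta(x)=n\ln2-\mathrm{H}(x)$.

\begin{lemma}\label{lem:bilinear}
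Let $x,z\in\{\pm1\}^n$ be independent random vectors. For any $g\in\R^n$ and any real functions $\varphi,\psi$,
\[
\E\Big(\sum_kg_kx_kz_k+\varphi(x)+\psi(z)\Big)^2\ge\sum_k\min\{g_k^2,1\}-2\eta(x)-2\eta(z).
\]
\end{lemma}
\begin{proof}
We reveal the two vectors in opposite orders. Let
\[
a_k=x_k-\E[x_k\mid x_1,\dots,x_{k-1}],\qquad c_k=z_k-\E[z_k\mid z_{k+1},\dots,z_n],
\]
and write $\E a_k^2=1-\alpha_k$ and $\E c_k^2=1-\gamma_k$. Here $\alpha_k,\gamma_k\in[0,1]$ are the second moments of the two conditional means. By Pinsker's inequality, a sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. The chain rule then gives $\sum_k\alpha_k\le2\eta(x)$ and $\sum_k\gamma_k\le2\eta(z)$.

By independence, the products $a_kc_k$ are pairwise orthogonal, with squared norms $v_k=(1-\alpha_k)(1-\gamma_k)$. They are also orthogonal to $\varphi(x)$ and $\psi(z)$. Next,
\[
\E[a_kc_kx_lz_l]=\E[a_kx_l]\,\E[c_kz_l].
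\]
The first factor vanishes for $l<k$ and the second for $l>k$. For $l=k$ the product is $v_k$.

Let $Z$ be the random variable that is squared in the statement. We have shown that $\E[Za_kc_k]=g_kv_k$. Expanding $\E(Z-\sum_kg_ka_kc_k)^2\ge0$ gives
\[
\E Z^2\ge\sum_kg_k^2v_k\ge\sum_k\min\{g_k^2,1\}\,v_k\ge\sum_k\min\{g_k^2,1\}-\sum_k(\alpha_k+\gamma_k).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:startup}}
\noindent{\bf The family.}
There are a root $o$ and two relays, all with $H_j=0$. There are $4n$ potential sensors $(k,\alpha,\beta)$ with $H_j=1$, where $1\le k\le n$ and $\alpha,\beta\in\{\pm1\}$. The instances are indexed by $x,z\in\{\pm1\}^n$. Sensor $(k,\alpha,\beta)$ has a link to relay 1 if $\alpha=x_k$, and a link to relay 2 if $\beta=z_k$. If neither holds, it is absent from the network. The root has links to the $3n$ present sensors, and each relay has a link to the root. This digraph is strongly connected and has diameter $4$.

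Links into relay 2 deliver exactly in the rounds congruent to $1$ modulo $B$. All other links deliver exactly at the multiples of $B$. For a sensor with two outgoing links, only the link to relay 2 is present in rounds congruent to $1$, and only the link to relay 1 is present in the other rounds. All remaining links are always present. Since $B\ge2$, this schedule is consistent and satisfies Assumption~\ref{ass:net}. Every sensor always has current out-degree one, so out-degrees reveal nothing about $(x,z)$.

\medskip\noindent{\bf The transcript.}
Draw $x$ and $z$ uniformly and independently. Let $\mathcal R$ consist of all random coins and of the observations of all potential agents, absent ones included. It is independent of $(x,z)$. Let $\Pi$ be the sequence of the $2\lfloor t/B\rfloor$ packets delivered to the root by round $t$.

The state of the root in each round is determined by $\mathcal R$ and the part of $\Pi$ delivered so far. The same is true of the packet that any potential sensor would send, because a sensor hears only the root. Given those packets and $\mathcal R$, relay 1 depends only on $x$, and relay 2 only on $z$. By induction on the rounds, for fixed $\mathcal R$ the set of pairs $(x,z)$ that produce a given $\Pi$ is a product set.

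Thus $x$ and $z$ are independent conditionally on $(\mathcal R,\Pi)$, and $w_o[t]$ is a function of $(\mathcal R,\Pi)$. The expectation of $\eta(x)+\eta(z)$, computed for the conditional laws, is the mutual information
\begin{equation}\label{eq:info}
\mathrm I(x,z;\Pi\mid\mathcal R)\le\frac{2bt}{B}\ln2\le\frac{n\ln2}{6}<\frac n8 .
\end{equation}

\medskip\noindent{\bf The excess risk.}
Let $m=t+1$ and $J=3nm$, so that $P[t]=1/J$. Let $Y_{k\alpha\beta}$ be the sum of the $m$ observations of sensor $(k,\alpha,\beta)$, and let $S$ be the sum of these over the present sensors. Given $(x,z)$, the coins and all observations in the network, $\theta$ has mean $S/(J+1)$ and variance $1/(J+1)$. The output is a function of these data, so
\begin{equation}\label{eq:pyth}
\E(w_o[t]-\theta)^2=\frac1{J+1}+\frac{\E\big((J+1)w_o[t]-S\big)^2}{(J+1)^2}.
\end{equation}
The indicator that $(k,\alpha,\beta)$ is absent equals $\frac14(1-\alpha x_k)(1-\beta z_k)$. Expanding it gives
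\[
(J+1)w_o[t]-S=\frac{\sqrt m}2\Big(\sum_kg_kx_kz_k+\varphi(x)+\psi(z)\Big),\qquad
g_k=\frac1{2\sqrt m}\sum_{\alpha,\beta}\alpha\beta\,Y_{k\alpha\beta},
\]
where $g$, $\varphi$ and $\psi$ are determined by $(\mathcal R,\Pi)$. The parameter $\theta$ cancels in $g_k$, so $g_k\sim\mathcal N(0,1)$ and
\[
\E\min\{g_k^2,1\}=1-\sqrt{2/(\pi e)}>1/2 .
\]
Apply Lemma~\ref{lem:bilinear} conditionally on $(\mathcal R,\Pi)$, take expectations, and use \eqref{eq:info}:
\[
\E\big((J+1)w_o[t]-S\big)^2\ge\frac m4\Big(\frac n2-\frac n4\Big)=\frac J{48}.
\]
Since $J\ge300$, equation \eqref{eq:pyth} yields
\[
\E(w_o[t]-\theta)^2\ge\frac{49}{48}\cdot\frac J{(J+1)^2}>\frac{1.01}J .
\]
This is an average over $(x,z)$, so the inequality holds for some member of the family. \qed

\subsection{The Rounded Algorithm of Remark~\ref{rem:bits}}\label{app:round}
For a request with time stamp $\tau$, put $m=\tau+1$. Each sensor clips $s_j[\tau]$ to $[-Nm^3,Nm^3]$ and rounds it to an adjacent integer, independently and without bias. The PS sends back the integer total $\tilde S$ together with $K$ and $m$, and the agents output $\tilde S/(Km)$. All packets have $O(\log(Nt))$ bits, and the timing is unchanged.

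Under the prior, $s_j[\tau]\sim\mathcal N(0,m^2+m)$, so $\E s_j[\tau]^4\le12m^4$. Clipping changes $s_j[\tau]$ by at most $s_j[\tau]^2/(Nm^3)$. The total clipping error therefore has $L^2$ norm at most $\sqrt{12}/m$. Given the observations, the rounding errors are independent and centered, with variance at most $1/4$ each. Hence
\[
\E(\tilde S-Km\theta)^2\le\big(\sqrt{Km}+\sqrt{12}/m\big)^2+K/4=Km\,(1+O(1/m)).
\]
For $t\ge\max\{T_1,2\Delta\}$ we have $m\ge t+1-\Delta$, so the risk is at most $(1+O(\Delta/t))P[t]$. Since $D^*=4$ and $d=1$, this is at most $1.01P[t]$ after $O(Bn+\Gamma)$ rounds. \qed

\end{document}
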